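# Universal Generation of Collective Behaviors by One Signed Local Law on Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a swarm organize without knowing how many they are or how they are connected. We ask which collective behaviors a fixed local rule can produce under the same ignorance. We construct one smooth system of identical, diffusively coupled nodes with two real variables each. The nodes receive no identifiers, no leader and no bound on the network size, and they may carry cues from prescribed finite sets. On every finite connected undirected graph with at least two nodes, almost every trajectory converges to an exponentially stable equilibrium. There the nodes hold distinct numbers, and the state of any one node determines the entire numbered graph and its cues. Every task that respects graph isomorphisms is therefore solved exactly by a smooth node-wise readout, and only the readout depends on the task. The first variable obeys an explicit rational equation that by itself elects a leader and tells every node the exact network size. With a task-dependent coupling, the system also drives Hopf or Van der Pol oscillators to any prescribed family of phase patterns. Signs are essential, in the sense that no cooperative law can even count the nodes at stable equilibria. The states, gains and required precision grow with the network, and we do not bound the duration of transients.

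## 1 Introduction

A flock keeps its order when birds join it, and a many-legged animal finds a new gait after losing a leg. In both cases the units are alike and react only to their neighbors, yet the outcome suits the group as a whole. This raises a basic question: which global behaviors can one local law generate on all networks at once?

Chen et al. [1] approach this question by learning. Their Swarm-Inspired Emergent Synchronizer (SIES) uses signed attention as the coupling term of a coupled dynamical system (CDS), and uses the same mechanism as a graph neural network (GNN). Their experiments suggest that one rule transfers across graphs and targets, and that repulsion is needed for this. Their theorem gives a locally stable traveling wave in a reduced model on complete graphs with $N>4$ nodes. Each node is handed the target phase $2\pi(i-1)/N$, so an outside agent has already counted and numbered the nodes.

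Removing that agent meets a classical obstruction. Identical deterministic nodes that start in matching states cannot tell a graph from its covers, so they cannot elect a leader or count themselves [2,3]. Randomized self-stabilizing algorithms escape by drawing fresh random bits [4]. Dynamical size estimators use a distinguished node and a size bound [5], or return statistical estimates from stored random numbers [6].

For GNNs the obstruction appears as the Weisfeiler–Leman limit [7,8]. Random node features give universality on graphs of bounded size [9], but uniformly Lipschitz networks with such features are not universal across sizes [10]. The closest positive result is due to Rosenbluth and Grohe [11]. Their recurrent GNNs with random features express all graph algorithms on connected graphs, given the graph size and a prescribed initial state. Liu [12] approximately represents solution sets by the multiple attractors of a recurrent GNN, with a guarantee that is joint over graphs and initializations.

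Our starting point is that a cover inherits the equilibria of its base graph but need not inherit their stability. With signed coupling, every equilibrium that misreports the network can be made unstable. A generic initial state is then enough to break the symmetry.

We turn this observation into a single law that counts the nodes, numbers them and identifies the graph. It works from almost every initial state on every finite connected undirected graph with at least two nodes. We then use it to generate arbitrary static and rhythmic patterns, and prove that cooperative laws fail at the first of these steps.

## 2 Results

### 2.1 One Signed Scalar Equation Elects a Leader and Counts the Nodes

Give each node one variable $y_i>0$, evolving by

$$
\dot y_i=1-y_i+\sum_{j\in\mathcal N(i)}\alpha_{ij}\,(y_j-y_i),\qquad
\alpha_{ij}=\frac1{y_iy_j}-8\,(y_i^2+y_iy_j+y_j^2).\tag{1}
$$

The coupling is attractive between small states and repulsive between large ones. Theorem 1 (Methods) shows that, from almost every initial state, one node approaches a value close to $N$ and all others approach values close to $0$. Each node then obtains $N$ by rounding

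$$
\nu(y_i)=\tfrac12\left(y_i^{-1}+8y_i^3\right)^{1/3}.\tag{2}
$$

**Insight into scale generalization.** The total mass $\sum_i y_i$ tends to $N$. Large nodes compete for this mass, as peaks do in mass-conserving models of cell polarity [13]. The leak $1-y_i$ gives the competition a finite range, which would ordinarily let distant winners coexist. In Eq. (1), however, a winner of mass $y$ excludes all rivals within distance $4y$. Two or more winners could therefore hold at most a quarter of the total mass, and the small nodes cannot hold the rest.

### 2.2 A Second Variable Numbers the Nodes and Identifies the Graph

Our main result, Theorem 2, adds one variable $p_i$ that obeys an equation of the same type. From almost every initial state, the limiting value of $(y_i,p_i)$ encodes the whole network and the position of node $i$ in it.

**Numbering.** The second coupling function is a sawtooth whose teeth grow in height and are spaced geometrically. When the coupling is strong, at most one node can rest on a falling branch, as in a chain of bistable springs [15]. We choose the teeth so that this restriction and the value of $\sum_i p_i$ force exactly one node onto each tooth. Even the leaves of a star, which interact only through its center, receive distinct numbers.

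**Identification.** At equilibrium, each node is slightly displaced from the center of its tooth. The displacement solves a linear system involving the graph Laplacian. For generic tooth parameters, this one number determines the Laplacian and all cues. Generic parameters have been used in a similar way to match the Weisfeiler–Leman test with scalar features [16].

**Robustness.** Each answer is read from an open set of states, and every Jacobian eigenvalue at the limit is at most $-1$. On a given network, a sufficiently small $C^1$ change of the equations therefore leaves a stable equilibrium with exactly the same outputs.

### 2.3 The Same Law Generates Rhythms Without Supplied Targets

Theorem 3 attaches an oscillator to each node. The identified network selects a phase pattern and a spanning tree, and the oscillators lock along the tree. Each one approaches its own uncoupled limit cycle, with no residual phase error.

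For example, one fixed system produces evenly spaced phases on every connected graph, arranged as a one-wavelength traveling wave on every ring. If nodes are removed and a connected network remains, the same equations re-form the pattern for the new size. This happens with probability one after an arbitrarily small random perturbation that has a density.

### 2.4 Signed Coupling Underlies the Gain in Expressive Power

Theorem 4 shows that a cooperative law, in any state dimension, passes its stable outputs on to all covers. Such a law cannot count, elect a leader, or two-color all even rings. Connected graphs that the Weisfeiler–Leman test does not distinguish have a common finite cover [17]. Any graph invariant that a cooperative law outputs at every node is thus subject to the Weisfeiler–Leman limit, whereas the signed law yields every invariant.

The theorem also shows that "almost every initial state" cannot be replaced by "every initial state". Nor can a rational law such as Eq. (1) number all graphs at nondegenerate equilibria.

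## 3 Discussion

The main conclusion is that, on connected undirected graphs, locality, anonymity and ignorance of size place no restriction on the patterns that a CDS can generate from almost every initial state. One pair of equations serves all graphs and all tasks. This supports the emphasis of [1] on signed interactions inside an explicit evolution law, since repulsion is what allows stability to distinguish a graph from its covers.

The mechanism differs from earlier routes to universality. Unlike [11], it needs neither the size nor a prepared initial state. Unlike [4], it is deterministic and comes to rest. It also keeps no random real-valued identifiers, because each limit is an isolated equilibrium.

The results have several limitations. First, Theorem 2 is an existence result. Its readout is a smoothed lookup table, and it gives no efficiency guarantee like that of [11]. Some growth in precision is unavoidable, since a state that identifies a numbered graph must resolve $2^{\Theta(N^2)}$ alternatives. Second, our laws share the pairwise form of SIES but not its parametrization, and we prove nothing about training. Third, the coupling in Theorem 3 uses knowledge of the oscillator. Finally, softmax attention with state-dependent weights or signed value matrices need not be cooperative, so Theorem 4(a) does not cover every softmax model.

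Three questions remain open: whether Eq. (1) converges in polynomial time from random states, whether one variable per node can suffice for Theorem 2, and whether the results extend to directed graphs.

## 4 Methods

### 4.1 Basic Formulations

All graphs $G=(V,E)$ are finite, simple, undirected and connected, with $N=|V|\ge2$. For each $N$, fix a nonempty finite set $Q_N\subset\mathbb R$. A *network* is a graph with cues $q_i\in Q_N$. The choice $Q_N=\{0\}$ means that there are no cues.

A *numbered network* $H$ has node set $\{1,\dots,N\}$. A *numbering* is a bijection $\pi:V\to\{1,\dots,N\}$, and $\pi(G,q)$ denotes the resulting numbered network.

A *task* assigns to every network a nonempty set of admissible outputs in $\mathbb R^V$, compatibly with isomorphisms. Examples are node classification, graph invariants, leader election and optimal coloring.

A *pairwise law* has the form

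$$
\dot x_i=f(x_i,q_i)+\sum_{j\in\mathcal N(i)}g(x_i,x_j),\tag{3}
$$

with the same $f$ and $g$ on all networks. "Almost every" refers to Lebesgue measure.

### 4.2 The Counting Law

**Theorem 1.** *On every graph, Eq. (1) is forward complete on $(0,\infty)^N$, and almost every solution converges to an equilibrium $y^*$ with the following properties.*

*(a) One node $\ell$ has $y^*_\ell>N-\frac1{4N}$, and every other node has $y_i^*<\frac1{4N^2}$.*

*(b) Every node satisfies $|\nu(y_i^*)-N|<\frac14$.*

*(c) All eigenvalues of the Jacobian at $y^*$ are real and at most $-1$.*

The proof is given in Supplementary Information (SI) Section A.

### 4.3 The Universal Law

**Theorem 2.** *Let $X=(0,\infty)\times\mathbb R$. There are smooth maps $f:X\times\mathbb R\to\mathbb R^2$ and $\Psi:X\to\mathbb R^2$, and disjoint open sets $W(H,k)\subset X$ indexed by numbered networks $H$ and their nodes $k$, with the following properties.*

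*(a) On every network $(G,q)$, the system*

$$
\dot x_i=f(x_i,q_i)+\sum_{j\in\mathcal N(i)}\bigl(\Psi(x_j)-\Psi(x_i)\bigr)\tag{4}
$$

*is forward complete. Almost every solution converges to an equilibrium $x^*$ such that, for some numbering $\pi$,*

$$
x_i^*\in W\bigl(\pi(G,q),\pi(i)\bigr)\quad\text{for all }i\in V.
$$

*All eigenvalues of the Jacobian at $x^*$ are real and at most $-1$.*

*(b) For every task there is a smooth readout $o:X\to\mathbb R$ such that, on every network and along almost every solution, the vector $(o(x_i(t)))_{i\in V}$ is constant and admissible for all large $t$.*

The proof is given in SI Section B.

### 4.4 Synchronization Control

Let $F$ be a smooth vector field on $\mathbb R^d$ satisfying two assumptions:

- There is $\beta\ge0$ with $\langle F(z)-F(z'),z-z'\rangle\le\beta\|z-z'\|^2$ for all $z,z'$.
- There is a $T$-periodic solution $\gamma$ such that almost every solution of $\dot z=F(z)$ satisfies $\|z(t)-\gamma(t+\tau)\|\to0$ for some $\tau$.

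The Hopf and Van der Pol oscillators of [1] satisfy both.

**Theorem 3.** *For every such $F$ and every task there is a smooth coupling $\Gamma$ with the following property. On every network, almost every solution of Eq. (4) together with*

$$
\dot z_i=F(z_i)+\sum_{j\in\mathcal N(i)}\Gamma(x_i,z_i,x_j,z_j)
$$

*satisfies $\|z_i(t)-\gamma(t+\tau+T\theta_i/2\pi)\|\to0$ for all $i$, for some common $\tau$ and some admissible output $\theta$.*

The proof is given in SI Section C.

### 4.5 Restricted Laws

Consider a $C^1$ pairwise law without cues, defined on a product of open intervals in $\mathbb R^d$. It *generates* a task if, for some node-wise readout and on every graph, almost every solution converges to an asymptotically stable equilibrium with admissible output.

The law is *cooperative* if the Jacobian of Eq. (3) always has nonnegative off-diagonal entries. For a scalar law of the form (4), this means that $\Psi$ is nondecreasing, so that all coupling is attractive. A *cover* of $G$ is a graph with a map onto $G$ that is bijective on each neighborhood.

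**Theorem 4.** *(a) Suppose that a law generates a task. Suppose also that it is cooperative, or that every solution on every graph converges to an equilibrium with admissible output. Then every graph has an admissible output whose lift to each cover is admissible. In particular, the task is not counting, leader election, or two-coloring of all even rings.*

*(b) If $f$ and $g$ are semialgebraic, then the number of distinct node states at an equilibrium with nonsingular Jacobian is uniformly bounded over all stars.*

The proof is given in SI Section D.

---

# Supplementary Information

| Notation | Meaning |
|---|---|
| $L$, $L^+$ | graph Laplacian, $(Lu)_i=\sum_{j\in\mathcal N(i)}(u_i-u_j)$, and its pseudoinverse |
| $\mathbf 1$, $e_i$ | all-ones vector and coordinate vectors |
| $\bar u$ | mean of the entries of $u$ |
| $M(u)$ | the scalar function $M$ applied entrywise |
| linearly unstable | the Jacobian has an eigenvalue with positive real part |

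## A Proof of Theorem 1

### A.1 Basic Formulas

Both of our variables are governed by equations of the form

$$
\dot u=s-u-L\,M(u),\tag{A.1}
$$

where $s\in\mathbb R^N$ and $M$ is a $C^1$ function on an open interval $I$. The Jacobian is $-\mathrm{Id}-LD$ with $D=\operatorname{diag}(M'(u_i))$. Every equilibrium satisfies $\bar u=\bar s$.

**Lemma 1.** *For every real diagonal $D$, the spectrum of $-\mathrm{Id}-LD$ is real.*

*(a) If $\xi^\top D\xi\ge0$ for all $\xi\perp\mathbf 1$, then all eigenvalues are at most $-1$.*

*(b) If $D_{ii}+D_{jj}+\operatorname{dist}(i,j)<0$ for some $i\ne j$, then some eigenvalue is positive.*

**Proof.** The matrix $LD$ has the same characteristic polynomial as the symmetric matrix $B=L^{1/2}DL^{1/2}$. In case (a), $B$ is positive semidefinite.

In case (b), put $\xi=e_i-e_j$ and $\zeta=(L^+)^{1/2}\xi$. Then

$$
\zeta^\top(\mathrm{Id}+B)\zeta=\xi^\top L^+\xi+D_{ii}+D_{jj}.
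$$

The term $\xi^\top L^+\xi$ is the effective resistance between $i$ and $j$, which is at most $\operatorname{dist}(i,j)$. Hence $\mathrm{Id}+B$ has a negative eigenvalue. ∎

**Lemma 2.** *Let $M$ be real-analytic, and suppose that every forward orbit of (A.1) stays in a compact subset of $I^N$. Then every solution converges to an equilibrium, and for almost every solution the limit is not linearly unstable.*

**Proof.** Put $\sigma=\bar u-\bar s$ and $v=u-\sigma\mathbf 1$. Then $\dot\sigma=-\sigma$, and $v$ lies in the hyperplane $\Pi=\{\bar v=\bar s\}$. For large $t$, $v$ also stays in a compact subset of $I^N$.

With $U'=M$, define the Ohta–Kawasaki-type energy [14]

$$
E(v)=\sum_iU(v_i)+\tfrac12(v-s)^\top L^+(v-s),
$$

and let $w\perp\mathbf 1$ be its gradient on $\Pi$. Since $Lw=LM(v)+v-s$,

$$
\dot v=s-v-LM(v+\sigma\mathbf 1)=-Lw+O(|\sigma|).
$$

The matrix $L$ is positive definite on $\mathbf 1^\perp$. For a sufficiently large constant $C$, the analytic function $\mathcal E=E(v)+C\sigma^2$ therefore satisfies

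$$
\dot{\mathcal E}\le-c\,(\|w\|^2+\sigma^2)\le-c'\,\|\nabla\mathcal E\|\,\|(\dot v,\dot\sigma)\|
$$

for large $t$, with $c,c'>0$. Thus $\mathcal E$ decreases to a limit $\mathcal E_\infty$. If this limit is attained, the orbit is stationary.

Otherwise, we use the Łojasiewicz inequality [18]. It gives $|\mathcal E-\mathcal E_\infty|^\vartheta\le C'\|\nabla\mathcal E\|$ near the compact $\omega$-limit set, for some $\vartheta\in(0,1)$. Hence

$$
-\frac{d}{dt}(\mathcal E-\mathcal E_\infty)^{1-\vartheta}\ge c''\|(\dot v,\dot\sigma)\|
$$

for large $t$. The orbit has finite length, so it converges to an equilibrium.

By the center-stable manifold theorem [19, Theorem III.7], each linearly unstable equilibrium has a neighborhood in which the points that never leave lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover all linearly unstable equilibria. A solution converging to one of these equilibria lies on one of the submanifolds at some integer time. The time-$n$ maps are local diffeomorphisms, so the corresponding initial states form a null set. ∎

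### A.2 Proof

Let $h(y)=y^{-1}+8y^3$. Equation (1) is (A.1) with $s=\mathbf 1$ and $M=-h$.

**(A) Compactness.** The sum $\sum_i y_i$ relaxes monotonically to $N$. As long as the solution stays positive, every coordinate is therefore at most $Y=\max(N,\sum_i y_i(0))$.

Choose $0<\epsilon<\min(1,\min_i y_i(0))$ with $h(\epsilon)\ge h(Y)$. Since $h$ is convex, $h\le h(\epsilon)$ on $[\epsilon,Y]$. At a first time with $y_i=\epsilon$ we would have $\dot y_i\ge1-\epsilon>0$, which is impossible. The orbit thus stays in $[\epsilon,Y]^N$.

By Lemma 2, it remains to prove (a)–(c) for an equilibrium $y$ that is not linearly unstable. Write $h_i=h(y_i)$. The equilibrium satisfies

$$
Lh(y)=y-\mathbf 1,\qquad\sum_i y_i=N.\tag{A.2}
$$

**(B) Uniqueness of the leader.** The set $A=\{i:y_i\ge\frac12\}$ is nonempty. For $y\ge\frac12$ we have $h'(y)/y=24y-y^{-3}\ge4$. Lemma 1(b) then gives

$$
\operatorname{dist}(a,a')\ge4y_a+4y_{a'}\qquad\text{for distinct }a,a'\in A.
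$$

Suppose that $|A|\ge2$. The balls $\{i:\operatorname{dist}(i,a)<4y_a\}$, $a\in A$, are disjoint. The ball around $a$ contains the first $\lceil4y_a\rceil$ nodes of a shortest path from $a$ to another member of $A$. Hence $\sum_{a\in A}y_a\le N/4$, and $\sum_i y_i\le N/4+N/2$. This contradicts (A.2). Therefore $A=\{\ell\}$ and $y_\ell>(N+1)/2$.

**(C) Size of the states.** Take an edge $ij$ with $h_i>h_j$, and sum the first equation of (A.2) over $S=\{k:h_k\ge h_i\}$. Edges inside $S$ cancel, and each edge leaving $S$ contributes a positive amount. Thus

$$
h_i-h_j\le\sum_{k\in S}(y_k-1)\le y_\ell-1<N-1.
$$

It follows that $|h_i-h_\ell|<(N-1)^2$ for every $i$. For $i\ne\ell$ we have $8y_i^3<1$, so

$$
y_i^{-1}>h_i-1>(N+1)^3-(N-1)^2-1=N^3+2N^2+5N-1>4N^2.
$$

Together with $\sum_i y_i=N$, this proves (a).

Part (a) gives $8N^3-6N<h_\ell<8N^3+1$. Consequently,

$$
|h_i-8N^3|<6N+(N-1)^2\le6N^2-\tfrac32N
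$$

for every $i$, since $N\ge2$. Hence $(2N-\frac12)^3<h_i<(2N+\frac12)^3$, which is (b).

**(D) Stability.** Here $D_{ii}=y_i^{-2}-24y_i^2$. Thus $D_{ii}>16N^4-1$ for $i\ne\ell$, and $D_{\ell\ell}>-24N^2$. If $\xi\perp\mathbf 1$, then $\xi_\ell^2\le(N-1)\sum_{i\ne\ell}\xi_i^2$, so

$$
\xi^\top D\xi\ge\bigl[16N^4-1-24N^2(N-1)\bigr]\sum_{i\ne\ell}\xi_i^2\ge0.
$$

Lemma 1(a) gives (c). ∎

## B Proof of Theorem 2

In Sections B.1 and B.2, the size $N\ge2$ is fixed.

### B.1 The Sawtooth

Put $R=4N$, $b_k=R^k$ for $1\le k\le N$, and $\eta=1/N$. Define the *cores* $I_k=[b_k-\eta,b_k+\eta]$ and the pairwise disjoint *windows* $J_k=[b_k/2,3b_k/2]$. Choose a smooth function $\mu:\mathbb R\to\mathbb R$ with the following properties.

1. On $J_k$, $\mu(p)$ has the sign of $p-b_k$. Near $b_k$, $\mu(p)=p-b_k$.
2. $|\mu|<k$ on $I_k\cap[b_1,b_N]$, and $|\mu|>k-1$ on $J_k\setminus I_k$.
3. $\mu'<0$ on each open gap between consecutive cores.
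4. $\mu<-N$ to the left of $I_1$, and $\mu>N$ to the right of $I_N$. On both half-lines $\mu'=1$.

To construct $\mu$, let it decrease on the $k$th gap through the values

$$
k-\tfrac13,\quad k-\tfrac23,\quad-k-\tfrac13,\quad-k-\tfrac23
$$

at the points $b_k+\eta$, $3b_k/2$, $b_{k+1}/2$ and $b_{k+1}-\eta$, respectively. Join these pieces and the two half-lines by rising through zero in each core, rounding the corners inside the cores. Properties 2 and 3 imply $|\mu|<N$ on $[b_1,b_N]$.

**Lemma 3.** *Suppose that $p\in\mathbb R^N$ satisfies $\sum_i p_i=\sum_k b_k$, that all $\mu(p_i)$ have a common value $\lambda$, and that $\mu'(p_i)<0$ for at most one $i$. Then $p$ is a permutation of $(b_1,\dots,b_N)$.*

**Proof.** If a coordinate lies to the left of $I_1$, then $\lambda<-N$. All coordinates are then below $b_1$, contradicting the sum condition. A coordinate to the right of $I_N$ is excluded in the same way. In particular, all coordinates are positive.

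By property 3, we can set aside one coordinate $p_*$ so that the other $N-1$ lie in cores. Let $n_k$ of those lie in $I_k$, and let $K$ be the largest index with $n_K\ne1$. Then $\sum_{k\le K}n_k=K-1$, and

$$
p_*=(1-n_K)b_K+m+e,\qquad m=\sum_{k<K}(1-n_k)b_k,\qquad|e|\le(N-1)\eta.
$$

The number $m$ is a difference of two numbers in $[0,(K-1)R^{K-1}]$. Hence $|m+e|<NR^{K-1}=b_K/4$. Since $p_*>0$, we must have $n_K=0$, and then $p_*\in J_K$.

We claim that $n_k=1$ for all $k<K$. This is vacuous for $K=1$, so let $K\ge2$.

**Case $p_*\in I_K$.** Here $|m|\le N\eta=1$. Since $m$ is a multiple of $R$, it vanishes. As $0\le n_k<R$, uniqueness of base-$R$ expansions proves the claim.

**Case $p_*\notin I_K$.** Property 2 gives $|\lambda|>K-1$. By the same property, the $K-1$ coordinates in $I_1,\dots,I_{K-1}$ must all lie in $[b_1-\eta,b_1)$. Thus $\lambda<0$, and every coordinate lies to the left of the center of its window. This gives

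$$
\sum_i p_i<(K-1)b_1+\sum_{k\ge K}b_k\le\sum_k b_k,
$$

so this case cannot occur.

Each window therefore contains exactly one coordinate. The displacements from the centers all have the sign of $\lambda$ and sum to zero, so they vanish. ∎

### B.2 Encoding the Network

**Lemma 4.** *Let $\bar b_N=\frac1N\sum_k b_k$. There exist*

- *constants $\Lambda,\epsilon_N>0$,*
- *a real-analytic function $M_N:\mathbb R\to\mathbb R$ for which $M_N'$ and $M_N(p)-\Lambda p$ are bounded, and*
- *pairwise distinct numbers $c(H,k)$, indexed by numbered networks $H$ of size $N$ and their nodes $k$,*

*with the following property. On any network $(G,q)$ of size $N$, consider (A.1) with $M=M_N$ and $s=\bar b_N\mathbf 1+\epsilon_Nq$. Every equilibrium $p$ that is not linearly unstable satisfies*

$$
p_i=c\bigl(\pi(G,q),\pi(i)\bigr)\quad\text{for all }i,
$$

*for some numbering $\pi$. All its eigenvalues are at most $-1$.*

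**Proof.** Choose $\rho\in(0,\eta)$ such that $\mu(p)=p-b_k$ whenever $|p-b_k|\le\rho$. For a numbering $\pi$, put $b_\pi=(b_{\pi(i)})_i$ and define the open box $B_\pi=\{p:\|p-b_\pi\|_\infty<\rho\}$.

Call a pair $(M,s)$ *good* for $G$ if $M'>0$ on all the intervals $[b_k-\rho,b_k+\rho]$, every box contains an equilibrium, and every equilibrium outside the boxes is linearly unstable.

For a good pair, Lemma 1(a) shows that an equilibrium in a box has all eigenvalues at most $-1$. It is also unique in its box. Indeed, the difference of two such equilibria lies in the kernel of $\mathrm{Id}+L\tilde D$ for a positive diagonal $\tilde D$, and this matrix is invertible by Lemma 1(a).

**(A) A bound on all equilibria.** At an equilibrium, a node maximizing $M(p_i)$ has $(LM(p))_i\ge0$, so $p_i\le s_i$. Hence

$$
M(p_j)\le\sup\{M(t):t\le\max_i s_i\}\quad\text{for all }j.
$$

The analogous lower bound also holds. Now suppose that $\Lambda\ge1$, $|M-\Lambda\mu|\le1$ and $\|s-\bar b_N\mathbf 1\|_\infty\le1$. Since $\mu(p)-p$ is bounded, all equilibria lie in one compact set, independent of $\Lambda$, $M$ and $s$.

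**(B) Strong coupling gives a good pair.** Take $M=\Lambda\mu$ and $s=\bar b_N\mathbf 1$. In $B_\pi$ the equilibrium equation is affine, with solution

$$
p=b_\pi+(\mathrm{Id}+\Lambda L)^{-1}(\bar b_N\mathbf 1-b_\pi).
$$

The vector $\bar b_N\mathbf 1-b_\pi$ is orthogonal to $\mathbf 1$. This solution therefore tends to $b_\pi$ as $\Lambda\to\infty$, and lies in $B_\pi$ for large $\Lambda$.

Suppose that, along a sequence $\Lambda\to\infty$, there are equilibria outside the boxes that are not linearly unstable. By (A), a subsequence converges to a point $p$ outside the boxes. This point has $\bar p=\bar b_N$. Dividing the equilibrium equation by $\Lambda$ gives $L\mu(p)=0$, so all $\mu(p_i)$ are equal. If $\mu'(p_i)<0$ held at two nodes, Lemma 1(b) would give instability for large $\Lambda$. Lemma 3 now shows that $p$ is the center of a box, a contradiction.

There are finitely many graphs of size $N$. We fix one $\Lambda\ge1$ that makes the pair good for all of them.

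**(C) Goodness persists.** Perturb $s$ slightly, and perturb $M$ slightly in the uniform $C^1$ norm. The equilibria in the boxes are nondegenerate, so they persist and vary continuously. Suppose that arbitrarily small perturbations had equilibria outside the boxes that were not linearly unstable. By (A), a limit of these would be such an equilibrium of the original pair. Hence all sufficiently small perturbations are good.

**(D) Generic teeth separate all networks.** Let $(a,\delta)$ range over a small open ball $\Omega\subset\mathbb R^{2N}$ around $(b,\Lambda^{-1}\mathbf 1)$. Using fixed smooth cutoffs, modify $\Lambda\mu$ near each $b_k$ so that

$$
M(p)=(p-a_k)/\delta_k\qquad\text{for }|p-b_k|\le\rho.
$$

The set $Q_N$ is finite. By (C), we can therefore fix $\Omega$ and $\epsilon_N>0$ so small that $(M,\bar b_N\mathbf 1+\epsilon_Nq)$ is good for every network of size $N$ and every $(a,\delta)\in\Omega$.

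For a numbered network $H$, let $c(H,k)$ be the $k$th coordinate of its equilibrium in $B_{\mathrm{id}}$. With $\Delta=\operatorname{diag}(\delta)$, this equilibrium is $a+\Delta(L+\Delta)^{-1}(s-a)$. Thus

$$
c(H,k)=a_k+\delta_k\,r^\top(s-a),\qquad r=(L+\Delta)^{-1}e_k.\tag{B.1}
$$

All entries of $r$ are positive, because $L+\Delta$ is an irreducible nonsingular M-matrix. The map $\delta\mapsto r$ has the invertible derivative $-(L+\Delta)^{-1}\operatorname{diag}(r)$. Its image is therefore open.

Suppose that $c(H,k)=c(H',k)$ throughout $\Omega$, and use primes for the data of $H'$. Differentiating (B.1) in $a$ gives $r=r'$. It follows that

$$
(L-L')\,r=0\qquad\text{and}\qquad r^\top(s-s')=0
$$

for an open set of vectors $r$. Hence $L=L'$ and $q=q'$, that is, $H=H'$.

For $H\ne H'$, the difference $c(H,k)-c(H',k)$ is thus a nonzero rational function of $(a,\delta)$. There are finitely many such differences, so we can fix a point of $\Omega$ where none vanishes. Values with different $k$ lie in disjoint intervals. All the numbers $c(H,k)$ are now distinct.

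**(E) Analytic smoothing.** Let $M_N$ be the convolution of $M$ with a narrow centered Gaussian. It is real-analytic, and $M_N'$ and $M_N(p)-\Lambda p$ are bounded. Since $M'$ is bounded and uniformly continuous, $M_N-M$ tends to zero in the uniform $C^1$ norm as the width shrinks. By (C), goodness and the finitely many inequalities of (D) persist. Redefine $c(H,k)$ using $M_N$.

Finally, relabeling by $\pi$ carries the equilibrium of $(G,q)$ in $B_\pi$ to the equilibrium of $\pi(G,q)$ in $B_{\mathrm{id}}$. ∎

### B.3 Proof

**(A) The law.** Let $\chi$ be a smooth function that equals $1$ on $[-\frac13,\frac13]$ and is supported in $(-\frac12,\frac12)$. Put $\chi_n(y)=\chi(\nu(y)-n)$. For $x=(y,p)$, define

$$
f(x,q)=\Bigl(1-y,\ \sum_{n\ge2}\chi_n(y)(\bar b_n+\epsilon_nq)-p\Bigr),\qquad
\Psi(x)=\Bigl(-h(y),\ \sum_{n\ge2}\chi_n(y)M_n(p)\Bigr).
$$

The sums are locally finite, so both maps are smooth. Let $\varrho_n>0$ be the smallest gap between the numbers $c(H,k)$ for networks of size $n$. For $H$ of size $n$, set

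$$
W(H,k)=\bigl\{(y,p):|\nu(y)-n|<\tfrac13,\ |p-c(H,k)|<\tfrac13\varrho_n\bigr\}.
$$

These sets are open and pairwise disjoint.

**(B) Convergence.** Fix a network of size $N$. The $y$-components of Eq. (4) obey Eq. (1), so they stay in a compact set. On that set, the equation for $p$ is globally Lipschitz in $p$. The system is therefore forward complete.

By Theorem 1, for almost every $y(0)$ we eventually have $|\nu(y_i(t))-N|<\frac14$ at all nodes. From then on, $p$ obeys exactly

$$
\dot p=\bar b_N\mathbf 1+\epsilon_Nq-p-LM_N(p).\tag{B.2}
$$

The right side is $-(\mathrm{Id}+\Lambda L)p$ plus a bounded term, so forward orbits of (B.2) are bounded. By Lemma 2, its solutions starting outside a null set $Z$ converge to the equilibria described in Lemma 4.

The initial states of Eq. (4) for which $p(t)\in Z$ at some integer time form a null set, since the flow maps are local diffeomorphisms. Almost every solution therefore converges to an equilibrium with $x_i^*\in W(\pi(G,q),\pi(i))$ for all $i$.

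Near this equilibrium, all the cutoffs are constant. The Jacobian is block diagonal, with blocks given by Eqs. (1) and (B.2). Its eigenvalues are real and at most $-1$, which proves (a).

**(C) The readout.** For $H$ of size $n$, put

$$
\psi_{H,k}(y,p)=\chi_n(y)\,\chi\!\left(\frac{p-c(H,k)}{\varrho_n}\right).
$$

These functions have disjoint, locally finite supports, and $\psi_{H,k}=1$ on $W(H,k)$. Given a task, choose one admissible output $\theta^H$ for each numbered network, and set $o=\sum_{H,k}\theta^H_k\,\psi_{H,k}$.

Along a solution from part (a), we have $o(x_i(t))=\theta^H_{\pi(i)}$ for all large $t$, where $H=\pi(G,q)$. This output is admissible because tasks respect isomorphisms. ∎

## C Proof of Theorem 3

Let $\Phi_t$ be the flow of $F$. By the first assumption, it exists for all $t\ge0$ and is Lipschitz with constant $e^{\beta t}$.

For each numbered network $H$, choose an admissible output $\theta^H$ and a spanning tree rooted at node $1$. Write $k^-$ for the parent of a node $k\ne1$. Choose $t_{H,k}\in[0,T)$ congruent to $T(\theta^H_k-\theta^H_{k^-})/2\pi$ modulo $T$. Define

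$$
\Gamma(x,z,x',z')=(\beta+1)\sum_H\sum_{k\ne1}\psi_{H,k}(x)\,\psi_{H,k^-}(x')\,\bigl(\Phi_{t_{H,k}}(z')-z\bigr).
$$

The sum is locally finite, so $\Gamma$ is smooth. Along any solution only finitely many terms occur, and $\frac{d}{dt}\|z\|^2\le C(1+\|z\|^2)$. The joint system is thus forward complete.

By Theorem 2, along almost every solution each $x_i$ eventually stays in $W(H,\pi(i))$, where $H=\pi(G,q)$. The root is then uncoupled. Any other node $i$, with parent $j$, obeys

$$
\dot z_i=F(z_i)+(\beta+1)\bigl(\Phi_{t_{H,\pi(i)}}(z_j)-z_i\bigr).
$$

Discard the initial states for which, at some integer time, some $z_i$ lies in the exceptional null set of $F$. These states form a null set.

Put $\theta_i=\theta^H_{\pi(i)}$ and $\gamma_i(t)=\gamma(t+\tau+T\theta_i/2\pi)$. By the second assumption, we can choose $\tau$ so that $z_i-\gamma_i\to0$ at the root. For a node $i$ with parent $j$, we have $\Phi_{t_{H,\pi(i)}}(\gamma_j(t))=\gamma_i(t)$. The upper right derivative of the error therefore satisfies

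$$
D^+\|z_i-\gamma_i\|\le-\|z_i-\gamma_i\|+(\beta+1)e^{\beta T}\|z_j-\gamma_j\|.
$$

Induction along the tree gives $z_i-\gamma_i\to0$ at every node. ∎

## D Proof of Theorem 4

**(A) Lifting outputs.** Let $x^*$ be an asymptotically stable equilibrium on $G$ with admissible output, and let $\tilde x^*$ be its lift to a cover. Lifts of solutions of Eq. (3) are solutions, so $\tilde x^*$ is an equilibrium. If every solution converges to an equilibrium with admissible output, then the output at $\tilde x^*$ is admissible. This is Angluin's argument [2].

Now suppose that the law is cooperative. By the Kamke–Müller theorem [20, Chapter 3], its flow preserves the coordinatewise order. For small $\epsilon>0$, the solutions on $G$ starting at $x^*\pm\epsilon\mathbf 1$ converge to $x^*$, so their lifts converge to $\tilde x^*$. Every solution on the cover that starts between these two lifts is trapped between them and also converges to $\tilde x^*$. Such initial states have positive measure. Since the law generates the task, the output at $\tilde x^*$ is admissible.

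Apply this to the six-node ring as a double cover of the triangle. The lifted count is $3$, and a lifted leader appears twice. Any lifted output also agrees at opposite nodes, which have different colors in a proper two-coloring. This proves (a).

**(B) Semialgebraic laws.** Consider an equilibrium on a star whose center has state $c$. Each leaf state $x_i$ is a zero of $\phi_c(x)=f(x)+g(x,c)$.

Suppose that $D\phi_c(x_i)$ has a kernel vector $\xi_i\ne0$ at $d+1$ leaves. The corresponding vectors $\partial_2g(c,x_i)\xi_i\in\mathbb R^d$ satisfy a nontrivial linear relation, with coefficients $t_i$. The vector equal to $t_i\xi_i$ at these leaves and zero elsewhere lies in the kernel of the network Jacobian.

If the Jacobian is nonsingular, all but at most $d$ leaves therefore sit at nondegenerate, and hence isolated, zeros of $\phi_c$. The sets $\phi_c^{-1}(0)$ form a semialgebraic family, so their numbers of connected components have a bound $C$ independent of $c$ [21, Section 9.3]. The equilibrium thus has at most $C+d+1$ distinct node states. This proves (b). ∎
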